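\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pal}{\mathcal{P}}

\title{A Short Proof of the Speedup for Power Graphs\\ in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be an $n$-vertex network of maximum degree $\Delta\ge2$, let $k\ge2$, and put
$h=\lceil k/2\rceil$. Barenboim and Goldenberg showed that $R$ rounds of commutative, idempotent
aggregation of $O(\log n)$-bit data on the power graph $G^k$ can be simulated on $G$ in
$O(R\Delta^{h-1})$ CONGEST rounds, and that idempotence can be dropped at a one-time cost of
$O(\Delta^{k-1})$ rounds. They also obtained fast deterministic colorings of power graphs. We give
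a short, self-contained proof of the simulation and of the coloring bounds. In particular, we
compute the following deterministically.
\begin{itemize}
\item An $O(\Delta^4)$-coloring of $G^2$ in $O(\log\Delta+\log^*n)$ rounds, and a
$2\Delta^2$-coloring of $G^2$ in $O(\Delta\log\Delta+\log^*n)$ rounds.
\item A $(\Delta^2+1)$-coloring of $G^2$ in $O(\Delta\log^2\Delta+\log^*n)$ rounds. Their bound
was $O(\Delta^{3/2}\log\Delta+\log^*n)$.
\item An $O(\Delta^{2k})$-coloring of $G^k$ in $O(k\Delta^{h-1}\log\Delta+k\log^*n)$ rounds, and a
$2\Delta^k$-coloring of $G^k$ in $O(k\Delta^{k/2+h-1}\log\Delta+k\log^*n)$ rounds. The term
$\log^*n$ is no longer multiplied by a power of $\Delta$.
\end{itemize}
The proof counts walks instead of vertices, and obtains every palette size between $\Delta^k+1$ and
$2\Delta^k$ by repeating one procedure.
\end{abstract}

\section{Introduction}

\subsection{Model and Results}

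We work in the CONGEST model on a graph $G$ with $n$ vertices and maximum degree $\Delta\ge2$.
Vertices have distinct $O(\log n)$-bit IDs and know $n$ and $\Delta$. In one synchronous round, an
edge carries $O(\log n)$ bits in each direction. Local computation is free. For $k\ge2$, the power
graph $G^k$ joins two distinct vertices if their distance in $G$ is at most $k$. We solve problems
on $G^k$ while communicating on $G$. Throughout,
\[
h=\lceil k/2\rceil,\qquad D=\Delta^k\ge4 .
\]
All our algorithms are deterministic, logarithms are binary, and hidden constants do not depend
on $k$.

The main result of Barenboim and Goldenberg \cite{BG} is a speedup for algorithms in which a vertex
needs only an aggregate of the data in its $k$-hop neighborhood, together with the resulting
coloring algorithms. We prove the speedup in Theorem~\ref{thm:speedup} and the coloring bounds in
Theorem~\ref{thm:main}. The table compares the round complexities, up to constant factors, for even
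$k$ and $O(\log n)$-bit data.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Task & Bound in \cite{BG} & Bound proved here\\
\hline
$R$ idempotent aggregations & $R\Delta^{k/2-1}$ & same\\
$R$ commutative aggregations & $R\Delta^{k/2-1}+\Delta^{k-1}$ & same\\
$O(\Delta^4)$-coloring of $G^2$ & $\log\Delta+\log^*n$ & same\\
$O(\Delta^2)$-coloring of $G^2$ & $\Delta\log\Delta+\log^*n$ & same\\
$(\Delta^2+1)$-coloring of $G^2$ & $\Delta^{3/2}\log\Delta+\log^*n$
  & $\Delta\log^2\Delta+\log^*n$\\
$O(\Delta^{2k})$-coloring of $G^k$ & $k\Delta^{k/2-1}\log\Delta\cdot\log^*n$
  & $k\Delta^{k/2-1}\log\Delta+k\log^*n$\\
$O(\Delta^k)$-coloring of $G^k$ & $\tilde O(k\Delta^{k-1}+k\Delta^{k/2}\log^*n)$
  & $k\Delta^{k-1}\log\Delta+k\log^*n$\\
$(\Delta^k+1)$-coloring of $G^k$ & not stated for $k>2$
  & $k^2\Delta^{k-1}\log^2\Delta+k\log^*n$\\
Maximal independent set of $G^k$ & $\tilde O(k\Delta^k+k\Delta^{k-1}\log^*n)$
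  & $k\Delta^k+k\log^*n$\\
\hline
\end{tabular}
\end{center}

The bounds of \cite{BG} are presented for even $k$, with the convention that the radius $k/2$ is
rounded up when $k$ is odd. Our theorems make this rounding explicit. In particular, the factor
$\Delta^{k-1}$ in the coloring bounds is the product $\Delta^{k/2}\cdot\Delta^{h-1}$. For odd $k$
it equals $\Delta^{k-1/2}$, both in their argument and in ours.

\subsection{Our Techniques}

We keep two ideas of \cite{BG}: two vertices are compared at a vertex halfway between them, and a
color is located by binary search on conflict counts. Four changes shorten the proof.

\emph{Walks replace vertices.} We count a neighbor in $G^k$ once for each non-backtracking walk of
length at most $k$ that reaches it. A vertex has at most $D$ such walks, so the overcounting is
harmless even with $D+1$ colors. Our colorings therefore need neither the proxy nodes nor the BFS
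trees of \cite{BG}.

\emph{The $\log^*n$ part needs no search.} In \cite{BG}, all iterations of Linial's algorithm are
simulated. To reach $O(\log\Delta+\log^*n)$ rounds on $G^2$, the searches are cut short and finished
with bit vectors, and small $\Delta$ is treated separately. We observe that a Cole--Vishkin step is
a single aggregation, namely a union of sets. After these steps, two plain Linial steps suffice for
all $\Delta$ and $k$.

\emph{One procedure gives all the small palettes.} The $(\Delta^2+1)$-coloring of \cite{BG} computes
a defective coloring, an arbdefective coloring and a proper coloring. It then repeats the last two
with new parameters, and ends with a further color reduction. We repeat one procedure, which halves
an upper bound on the slack of the uncolored vertices. Two calls give $2D$ colors, and $O(\log D)$
calls give $D+1$ colors.

\emph{Duplicates are removed locally.} Exact aggregation is needed only for the non-idempotent case
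of the speedup. Two walks of length at most $k$ with the same endpoints form a closed route of
length at most $2k$. Hence a vertex on one of them sees the other within distance $k$, and can tell
which of them should count.

The only outside facts we use are Bertrand's postulate and the bound on the number of roots of a
polynomial over a field.

\subsection{Related Work}

Halld\'orsson, Kuhn and Maus \cite{HKM} computed a $(\Delta^2+1)$-coloring of $G^2$ in
$O(\Delta^2+\log^*n)$ rounds, which \cite{BG} improved. That overcounting can be tolerated is noted
in \cite{BG} for Linial's algorithm and for arbdefective coloring. Flin, Halld\'orsson and Nolin
\cite[Section 2.1.2]{FHN} represent $G^k$ by a multigraph of paths with degree at most $\Delta^k$,
observe that aggregation on it takes $O(\Delta^{h-1})$ rounds, and color it with a randomized
algorithm. Our multisets of walks and Lemma~\ref{lem:query} are a variant of their construction.

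The coloring ingredients are known for the case in which the network itself is colored.
Lemma~\ref{lem:cv} uses the reduction of Cole and Vishkin \cite{CV}, in the bounded-degree form of
Goldberg, Plotkin and Shannon \cite{GPS}. Lemma~\ref{lem:linial} uses the polynomials of Linial
\cite{Linial}. In Algorithm~\ref{alg:sweep}, the choice of slots is the arbdefective coloring of
Barenboim, Elkin and Goldenberg \cite{BEG}, as simplified by Maus \cite{Maus}. The shifted curves
are due to Barenboim \cite{Bar}, and the halving strategy is due to Fraigniaud, Heinrich and
Kosowski \cite{FHK}.

The closest work to Section~\ref{sec:sweep} is that of Fuchs and Kuhn \cite[Section 3.2]{FK}. They
combine the last three ingredients, also with polynomials of degree four, to color $G$ with
$\Delta+1$ colors. In their algorithm a vertex knows its list of available colors, and such lists
are expensive to maintain on $G^k$. We replace the lists by signed weights, which can be summed over
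walks, and we need no separate finishing procedure for small degrees. Our contribution lies in the
way these known tools are adapted and assembled. Everything we use from them is proved below.

\section{Distance-$2$ coloring with $O(\Delta^4)$ colors in $O(\log\Delta+\log^*n)$ rounds}
\label{sec:linial}

\subsection{High level description}

Sections~\ref{sec:linial} and~\ref{sec:sweep} are written for arbitrary $k$, in terms of one
communication primitive. The word \emph{proper} always refers to $G^k$.

By a \emph{walk} we mean a walk in $G$ that never returns along the edge it has just used. Let
$N(v)$ be the multiset that contains each vertex $u\ne v$ once for every walk of length at most $k$
from $v$ to $u$. Its distinct elements are the neighbors of $v$ in $G^k$. \emph{All sums and counts
over $N(v)$ are taken with multiplicity.} By the binomial theorem,
\begin{equation}\label{eq:size}
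|N(v)|\le\Delta\sum_{i=0}^{k-1}(\Delta-1)^i\le\Delta\bigl(1+(\Delta-1)\bigr)^{k-1}=D .
\end{equation}

In a \emph{query}, every vertex $v$ supplies a label $\lambda_v$ and learns
\[
\bigoplus_{u\in N(v)}f(\lambda_v,\lambda_u).
\]
Neighbors in $G^k$ must supply different labels. The function $f$ and the operation $\oplus$ are
known to all vertices. The operation is associative and commutative, has a neutral element, and may
depend on $\lambda_v$. The query has \emph{width} $b$ if all labels and partial results fit in $b$
bits. It is \emph{short} if $b=O(\log n)$.

For $k=2$, a short query takes $O(1)$ rounds. Adjacent vertices of $G$ exchange labels. Each vertex
$w$ then sends each neighbor $v$ the aggregate of $f(\lambda_v,\lambda_u)$ over $u=w$ and the
neighbors $u\ne v$ of $w$, and $v$ combines the replies. General $k$ is handled in
Lemma~\ref{lem:query}.

In this section and the next we assume $D\le n^8$, so that numbers of size $D^{O(1)}$ have
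$O(\log n)$ bits. This always holds for $k=2$. The case $D>n^8$ is trivial and is dealt with in
Theorem~\ref{thm:main}.

The algorithm first shortens the IDs by union queries, and then reduces the number of colors by two
binary searches.

\subsection{Proof and run time analysis}

\begin{lem}\label{lem:cv}
A proper coloring by strings of $\min\{D^4,O(\log n)\}$ bits can be computed with $O(\log^*n)$
queries, whose widths add up to $O(\log n)$.
\end{lem}

\begin{proof}
Suppose that the $L$-bit strings $c_v$ form a proper coloring, and use them as labels. Let
$f(c_v,c_u)=\{(i,c_v[i])\}$, where $i$ is the first position at which $c_v$ and $c_u$ differ. One
query of width $2L$ gives $v$ the set $T_v=\bigcup_{u\in N(v)}f(c_v,c_u)$. These sets form a proper
coloring: the pair $(i,c_v[i])$ belongs to $T_v$, and it does not belong to $T_u$, all of whose pairs
have the form $(j,c_u[j])$. Since $|T_v|\le D$, the set can be written as a sorted, padded list of
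\[
L'=D\lceil\log(2L+1)\rceil\le D(\log L+3)
\]
bits.

Start from the IDs and repeat this step while $L>D^4$. In each step $L>256$, so
$L'\le L^{1/4}(\log L+3)\le L/2$. Hence the widths add up to $O(\log n)$. Also, each step either
gives $L'\le D^2$ and is the last, or gives $L'\le(\log L+3)^2$. Hence there are $O(\log^*n)$ steps.
\end{proof}

Every search in the paper is an instance of the next lemma.

\begin{lem}\label{lem:search}
Let $2\le m\le D^{O(1)}$, and let each vertex $v$ hold an $O(\log n)$-bit state $\xi_v$. For
$z\in\{0,\dots,m-1\}$ define the score
\[
g_v(z)=a_v(z)-\#\{u\in N(v):\Pi(z,\xi_v,\xi_u)\},
\]
where $v$ knows the function $a_v$ and all vertices know the predicate $\Pi$. With $O(\log m)$ short
queries, every $v$ finds an element whose score is at least the mean of $g_v$, and learns that
score.
\end{lem}

\begin{proof}
Let the label of $v$ consist of its ID, its state and an interval $I_v$. One query adds up the
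numbers $\#\{z\in I_v:\Pi(z,\xi_v,\xi_u)\}$ over $u\in N(v)$. The total is at most $mD$, so the query
is short, and it tells $v$ the mean of $g_v$ on $I_v$. Starting from the whole range, $v$ repeatedly
splits its interval into two nearly equal parts, queries both, and keeps one with the larger mean.
The mean never decreases, and at most $\lceil\log m\rceil$ splits leave one element.
\end{proof}

\begin{lem}\label{lem:linial}
From the coloring of Lemma~\ref{lem:cv}, a proper $400D^2$-coloring can be computed with $O(\log D)$
short queries.
\end{lem}

\begin{proof}
Suppose that the current colors are $O(\log n)$-bit numbers below $D^{r+1}$, where $1\le r\le D^4$.
Fix a prime $m$ with $rD<m\le2rD$. The base-$D$ digits of the color of $v$ are the coefficients of a
polynomial $Q_v$ over $\Z_m$ of degree at most $r$. Neighbors have different polynomials, so the
score
\[
g_v(x)=-\#\{u\in N(v):Q_u(x)=Q_v(x)\}
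\]
has mean at least $-rD/m>-1$. Lemma~\ref{lem:search} therefore finds an $x$ of score $0$, and $v$
takes the color $(x,Q_v(x))$. No $u\in N(v)$ takes the same pair, because $Q_u(x)\ne Q_v(x)$. At most
$4r^2D^2$ colors are used.

One such step with $r=D^4$ leaves at most $4D^{10}\le D^{11}$ colors. A second step with $r=10$ leaves
at most $400D^2$.
\end{proof}

For $k=2$, Lemmas~\ref{lem:cv} and~\ref{lem:linial} give the following.

\begin{col}
An $O(\Delta^4)$-coloring of $G^2$ takes $O(\log\Delta+\log^*n)$ CONGEST rounds.
\end{col}

\section{Distance-$2$ coloring with $2\Delta^2$ or $\Delta^2+1$ colors in
$\tilde O(\Delta)+O(\log^*n)$ rounds}\label{sec:sweep}

\subsection{High level description}

Fix a palette size $C$ with $D<C\le2D$. All vertices start uncolored, and a color, once taken, is
final. The \emph{slack} of $v$ is
\[
s(v)=C-\#\{u\in N(v):u\text{ is colored}\}.
\]
It starts at $C$ and never increases. By \eqref{eq:size},
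\begin{equation}\label{eq:slack}
s(v)\ge C-D+\#\{u\in N(v):u\text{ is uncolored}\}.
\end{equation}
A \emph{sweep} assigns time slots to the uncolored vertices, and lets each of them try to take a
color in its slot. If all of them had slack at most $S$, then those that fail have slack at most
$S/2$. Once this bound falls below $C-D$, no vertex can be uncolored.

\subsection{Detailed description of the algorithm}

Let $q$ be the least prime with $q\ge5\sqrt D$, and let $p$ be the least prime with $p\ge64q$. Both
are $O(\sqrt D)$. Identify the palette with a fixed set $\Pal\subseteq\Z_q^2$ of $C$ points.

Number the auxiliary colors of Lemma~\ref{lem:linial} from $1$ to $400D^2<q^4$. A vertex $v$ whose
number has base-$q$ digits $e_1,\dots,e_4$ uses the integer polynomial
$P_v(x)=e_1x+e_2x^2+e_3x^3+e_4x^4$. For $u\in N(v)$, the polynomials $P_v$ and $P_v-P_u$ are nonzero,
have no constant term, and have coefficients of absolute value less than $q$. So they are
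nonconstant over both $\Z_q$ and $\Z_p$, and
\begin{equation}\label{eq:roots}
\text{over either field, each of $P_v$ and $P_v-P_u$ takes any value at most four times.}
\end{equation}

The \emph{curves} of $v$ are the $q$ sets $\{(x,P_v(x)+y):x\in\Z_q\}$, for $y\in\Z_q$. They partition
$\Z_q^2$. By \eqref{eq:roots}, a curve of $v$ meets a curve of $u\in N(v)$ in at most four points. The
current \emph{weight} of a point $z\in\Z_q^2$ for $v$ is
\[
\mu_v(z)=\mathbf 1[z\in\Pal]-\#\{u\in N(v):u\text{ has color }z\}.
\]
Weights may be negative, and they add up to exactly $s(v)$. The weight of a curve is the sum of the
weights of its points. Thus the curves of $v$ have mean weight $s(v)/q$.

\begin{algorithm}[ht]
\caption{Sweep$(S)$, executed by every uncolored vertex $v$}\label{alg:sweep}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,p-1$, idling once $v$ has stopped}
  \STATE Set the slot $\sigma(v)=P_v(t)\bmod p$.
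  \STATE Count the uncolored $u\in N(v)$ with $\sigma(u)=\sigma(v)$. If there are at most $8S/p$,
  stop and keep $\sigma(v)$.
\ENDFOR
\STATE Call $u\in N(v)$ a \emph{rival} of $v$ if, in this sweep, it stopped in the same slot and no
later than $v$.
\FOR{$j=0,\dots,p-1$, idling unless $j=\sigma(v)$}
  \STATE Find a curve $K_v$ of $v$ whose weight is at least $s(v)/q$.
  \STATE Give each $z\in K_v$ the score $\mu_v(z)-\#\{\text{rivals }u\text{ of }v:z\in K_u\}$. Find a
  point whose score is at least the mean. If that score is positive, take the point as the color
  of $v$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The sweep is Algorithm~\ref{alg:sweep}. The state of a vertex records its ID, polynomial, slot,
stopping time, curve and color, as far as these are defined. Idle and colored vertices continue to
supply their states and to relay messages. Whether $u$ is a rival of $v$ can be read from their two
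states, so $v$ never has to learn who its rivals are.

Line 3 is one short query. Lines 7 and 8 are applications of Lemma~\ref{lem:search} with $m=q$. In
line 7, $a_v$ counts the palette points on the curve, and $\Pi$ says that $u$ has a color on the
curve. In line 8, $a_v(z)=\mathbf 1[z\in\Pal]$, and $\Pi$ says that $u$ has color $z$ or is a rival
with $z\in K_u$. These two cases are exclusive, because rivals are still uncolored during the
search. Hence a sweep uses $O(p\log q)=O(\sqrt D\log D)$ short queries.

\subsection{Proof and run time analysis}

\begin{lem}\label{lem:sweep}
Suppose that the partial coloring is proper and that every uncolored vertex has slack at most $S$.
After Sweep$(S)$, the partial coloring is proper, all new colors lie in $\Pal$, and every uncolored
vertex has slack at most $S/2$.
\end{lem}

\begin{proof}
\emph{Every uncolored vertex stops, and has at most $8S/p$ rivals.} Suppose that $v$ never stops. At
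time $t$, the slot of an uncolored $u\in N(v)$ is either $P_u(t)\bmod p$ or the one slot in which $u$
has stopped. By \eqref{eq:roots}, it equals $P_v(t)\bmod p$ for at most $4+4$ values of $t$. By
\eqref{eq:slack}, $N(v)$ has at most $S$ uncolored elements. So the $p$ counts in line 3 add up to at
most $8S$, and one of them is at most $8S/p$, a contradiction. When $v$ stops, all its rivals already
hold its slot, so they are included in its last count.

\emph{The coloring stays proper.} A point of positive score lies in $\Pal$, is not the color of a
previously colored neighbor, and lies on no rival's curve. If two neighbors are colored in the same
slot, then one of them, say $u$, is a rival of the other, $v$. The color of $u$ lies on $K_u$, and the
color of $v$ does not.

\emph{The bound on the slack is halved.} The curve of each rival meets $K_v$ in at most four points.
So the scores in line 8 add up to at least
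\[
\frac{s(v)}q-4\cdot\frac{8S}p\;\ge\;\frac{s(v)-S/2}{q}.
\]
If $s(v)>S/2$ when the slot of $v$ begins, then the mean score is positive and $v$ is colored.
Otherwise $s(v)\le S/2$ from then on.
\end{proof}

\begin{thm}\label{thm:queries}
Let $D\le n^8$ and $D<C\le2D$. Given a proper $400D^2$-coloring of $G^k$, a proper $C$-coloring can be
computed with $O\bigl(\sqrt D\,\log D\,\log\frac{C}{C-D}\bigr)$ short queries.
\end{thm}

\begin{proof}
Run Sweep$(S)$ for $S=C,\,C/2,\,C/4,\dots$ as long as $S\ge C-D$. This makes
$\lfloor\log\frac C{C-D}\rfloor+1$ sweeps. By Lemma~\ref{lem:sweep}, a vertex that is still uncolored
has slack less than $C-D$. By \eqref{eq:slack}, there is no such vertex.
\end{proof}

Take $k=2$, and $C=2D$ or $C=D+1$. Together with Section~\ref{sec:linial}, this gives the following.

\begin{col}
A $2\Delta^2$-coloring of $G^2$ takes $O(\Delta\log\Delta+\log^*n)$ CONGEST rounds, and a
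$(\Delta^2+1)$-coloring takes $O(\Delta\log^2\Delta+\log^*n)$ rounds.
\end{col}

\section{The speedup for algorithms on $G^k$ in the CONGEST model}

In this section $k\ge2$ is arbitrary, and we make no assumption on $D$.

\subsection{Answering a query on $G^k$}

Labels travel outward for $h$ steps, and partial results return along the same routes.

\begin{lem}\label{lem:query}
A query of width $b$ can be answered in $O(k+\Delta^{h-1}b/\log n)$ rounds, with each vertex storing
$O(\Delta^h)$ labels and partial results. In particular, a short query takes $O(\Delta^{h-1})$ rounds.
\end{lem}

\begin{proof}
Each vertex creates a \emph{token} of age $0$ that carries its label. In phase $i=1,\dots,h$, a
vertex sends a copy of each token of age $i-1$ over every incident edge except the one on which that
token arrived. The copies have age $i$. The tokens of age $i$ at a vertex $w$ correspond to the walks
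of length $i$ that end at $w$. In phase $i$, at most $\Delta^{i-1}$ tokens cross an edge in each
direction.

The \emph{midpoint} of a walk of length $\ell$, $1\le\ell\le k$, is the vertex reached after
$\lceil\ell/2\rceil$ steps. Cut the walk there and reverse its second part. This is a bijection
between the walks of length $\ell$ with midpoint $w$ and the ordered pairs $(\alpha,\beta)$ of tokens
at $w$ that have ages $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$ and did not arrive on the same
edge. If the walk leads from $v$ to $u$, the two tokens carry $\lambda_v$ and $\lambda_u$. These
labels are equal exactly when $u=v$.

Give each token an account, initially the neutral element. For every pair $(\alpha,\beta)$ as above
with different labels, $w$ adds $f(\lambda_v,\lambda_u)$ to the account of $\alpha$, using $\oplus$.
Now run the phases in reverse order. Each token sends its account back, to be added to the account of
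the token from which it was copied. Accounts cross an edge in the order in which their tokens did, so
they need no headers. In the end, the original token of $v$ has collected one term for each element
of $N(v)$, as required.

Phase $i$ and its reversal take $O(1+\Delta^{i-1}b/\log n)$ rounds, and phase $i$ brings at most
$\Delta^i$ tokens to a vertex. Summing over $i$ gives both bounds. For the last claim, note that
$k\le2h\le2\Delta^{h-1}$.
\end{proof}

\subsection{Idempotent and non-idempotent functions}

As in \cite{BG}, fix a finite set $A$, $|A|\ge2$, and a family of pairwise commuting functions from
$A$ to $A$. An \emph{aggregation algorithm} on $G^k$ proceeds in rounds of the following form. Each
vertex $v$ locally computes an $O(\log n)$-bit message and a start value $a\in A$. For each neighbor
$u$ of $v$ in $G^k$, the messages of $v$ and $u$ determine a function $F_{vu}$ of the family, by a
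commonly known rule. The vertex $v$ receives the result of applying all these functions to $a$, once
for each distinct neighbor. The algorithm is \emph{idempotent} if $F\circ F=F$ for every function of
the family. For example, taking a maximum and testing for a neighbor of the same color are
idempotent, whereas counting such neighbors is not.

\begin{thm}\label{thm:speedup}
Let $\Delta,k\ge2$ and $\gamma=\lceil\log|A|/\log n\rceil$. An $R$-round aggregation algorithm on
$G^k$ can be simulated on $G$ in $O(R\gamma\Delta^{h-1}+\Delta^{k-1})$ CONGEST rounds. If it is
idempotent, then $O(R\gamma\Delta^{h-1})$ rounds suffice, and the simulation stores
$O(\gamma\Delta^h\log n)$ bits of labels and partial results at each vertex.
\end{thm}

\begin{proof}
We first express a round by an operation $\oplus$. Fix a start value $a$, and let $g,g'$ range over
compositions of functions of the family, including the identity. On the elements of $A$ of the form
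$g(a)$, define
\[
g(a)\oplus g'(a)=g(g'(a))=g'(g(a)).
\]
The two expressions show that the result depends only on $g'(a)$ and $g(a)$. The operation is
associative and commutative, with neutral element $a$. The value that $v$ must receive is the
$\oplus$-sum of $F_{vu}(a)$ over its distinct neighbors $u$. Let the label of $v$ consist of its ID,
message and start value, and put $f(\lambda_v,\lambda_u)=F_{vu}(a)$. This defines a query of width
$O(\gamma\log n)$, which takes $O(\gamma\Delta^{h-1})$ rounds by Lemma~\ref{lem:query}.

In the idempotent case $F_{vu}(a)\oplus F_{vu}(a)=F_{vu}(a)$. Multiplicities then have no effect, and
the query returns the required value.

In the general case we count only the lexicographically first walk $W_{vu}$ of length at most $k$
from $v$ to $u$, comparing walks by their sequences of IDs. To prepare for this, send out tokens once,
for $k-1$ phases, each carrying the ID and adjacency list of its origin. Phase $i$ takes $O(\Delta^i)$
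rounds, so the total is $O(\Delta^{k-1})$. Each vertex then knows every edge that has an endpoint
within distance $k-1$ of it.

Suppose that $w$ lies on a walk of length at most $k$ from $v$ to $u$. Together with any such walk, it
forms a closed route through $w$ of length at most $2k$. Every edge of this route has an endpoint
within distance $k-1$ of $w$. So $w$ knows all these walks, and in particular $W_{vu}$. In the
procedure of Lemma~\ref{lem:query}, let $w$ add $f(\lambda_v,\lambda_u)$ only if it is the midpoint of
$W_{vu}$, and then for only one of its token pairs with origins $(v,u)$. Each neighbor of $v$ now
contributes exactly once, and a query takes the same number of rounds as before.
\end{proof}

\subsection{Applications to $G^k$}

It remains to convert the queries of Sections~\ref{sec:linial} and~\ref{sec:sweep} into rounds.

\begin{thm}\label{thm:main}
Let $\Delta,k\ge2$ and $h=\lceil k/2\rceil$. There are deterministic CONGEST algorithms on $G$ that
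compute:
\begin{enumerate}
\item a proper $400\Delta^{2k}$-coloring of $G^k$ in $O(k\Delta^{h-1}\log\Delta+k\log^*n)$ rounds;
\item a proper $2\Delta^k$-coloring of $G^k$ in $O(k\Delta^{k/2+h-1}\log\Delta+k\log^*n)$ rounds;
\item a proper $(\Delta^k+1)$-coloring of $G^k$ in $O(k^2\Delta^{k/2+h-1}\log^2\Delta+k\log^*n)$
rounds;
\item a maximal independent set of $G^k$ in $O(k\Delta^k+k\log^*n)$ rounds.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose first that $D\le n^8$. By Lemma~\ref{lem:query}, the queries of Lemma~\ref{lem:cv} take
$O(k\log^*n+\Delta^{h-1})$ rounds in total, and each later query takes $O(\Delta^{h-1})$ rounds. Since
$\log D=k\log\Delta$, Lemma~\ref{lem:linial} gives part 1. Theorem~\ref{thm:queries} with $C=2D$ and
with $C=D+1$ gives parts 2 and 3.

If $D>n^8$, then $\Delta^{h-1}\ge\sqrt D/\Delta>n^3$. In $n$ phases of $O(n^2)$ rounds, every vertex
learns its connected component by flooding all known edges. It then computes the greedy
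$(D+1)$-coloring of the $k$-th power of that component, in order of IDs. This proves parts 1--3 in
the remaining case.

For part 4, go through the $2D$ colors of part 2. The undecided vertices of the current color join
the set and start a one-bit signal, which all vertices relay for $k$ rounds. Every undecided vertex
that hears the signal stays out. Vertices that join together have the same color, so they are not
adjacent in $G^k$. A vertex stays out exactly when one of its neighbors in $G^k$ has joined earlier.
Hence the set is independent and maximal. This takes $O(kD)$ rounds, and the coloring takes
$O(kD+k\log^*n)$ rounds because $k/2+h-1\le k-1/2$.
\end{proof}

\section*{Conclusion}

The speedup and its applications rest on one primitive, aggregation over non-backtracking walks.
Exact neighborhood counts are not needed for any of the colorings, even with $\Delta^k+1$ colors. Our
analysis charges $O(\Delta^{h-1})$ rounds for every query in a sweep, although each vertex searches in
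only one of the $p$ slots. We leave open whether the slots can be chosen so that this traffic is
spread evenly over time, and whether that leads to faster colorings for $k\ge3$.

\begin{thebibliography}{99}

\bibitem{Bar} L.~Barenboim. Deterministic $(\Delta+1)$-coloring in sublinear (in $\Delta$) time in
static, dynamic, and faulty networks. \emph{Journal of the ACM}, 63(5), 2016.

\bibitem{BEG} L.~Barenboim, M.~Elkin and U.~Goldenberg. Locally-iterative distributed
$(\Delta+1)$-coloring below Szegedy--Vishwanathan barrier, and applications to self-stabilization and
to restricted-bandwidth models. In \emph{PODC}, 2018. arXiv:1712.00285.

\bibitem{BG} L.~Barenboim and U.~Goldenberg. Speedup of distributed algorithms for power graphs in the
CONGEST model. In \emph{DISC}, LIPIcs 319, article 6, 2024. Bounds are quoted from the revised full
version, arXiv:2305.04358.

\bibitem{CV} R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel
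list ranking. \emph{Information and Control}, 70(1), 1986.

\bibitem{FHN} M.~Flin, M.~M.~Halld\'orsson and A.~Nolin. Decentralized distributed graph coloring II:
degree+1-coloring virtual graphs. arXiv:2408.11041, 2024.

\bibitem{FHK} P.~Fraigniaud, M.~Heinrich and A.~Kosowski. Local conflict coloring. In \emph{FOCS},
2016.

\bibitem{FK} M.~Fuchs and F.~Kuhn. Distributed $(\Delta+1)$-coloring in $O(\sqrt\Delta+\log^*n)$
rounds. arXiv:2610.16575, 2026.

\bibitem{GPS} A.~V.~Goldberg, S.~A.~Plotkin and G.~E.~Shannon. Parallel symmetry-breaking in sparse
graphs. \emph{SIAM Journal on Discrete Mathematics}, 1(4), 1988.

\bibitem{HKM} M.~M.~Halld\'orsson, F.~Kuhn and Y.~Maus. Distance-2 coloring in the CONGEST model. In
\emph{PODC}, 2020. arXiv:2005.06528.

\bibitem{Linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on
Computing}, 21(1), 1992.

\bibitem{Maus} Y.~Maus. Distributed graph coloring made easy. In \emph{SPAA}, 2021. arXiv:2105.05575.

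\end{thebibliography}
\end{document}
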